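# Large deviations for Kac's particle system without angular cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the full large deviation principle for the empirical measure of Kac's particle system with a non-integrable collision kernel. The result holds in every dimension $d\ge2$ for Maxwellian molecules and hard potentials. The kernel has velocity exponent $\gamma\in[0,1[$ and an angular singularity of order $\nu\in]0,2[$, with $\gamma+\nu<2$. The initial velocities are either independent, with a positive continuous density having isotropic Gaussian tails, or uniform on a sphere of fixed energy and momentum.

The rate function is the convex conjugate of an integral functional, plus an initial entropy, plus a linear price for the energy hidden at infinite velocities. The upper and lower bounds match on all paths, including those which do not conserve energy.

The proof rests on a representation of Gaussian convolution by random similarities and on an explicit steering of the particles.

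## 1. Introduction

Let $d\ge2$. A collision with parameter $\omega\in S^{d-1}$ changes a pair of velocities $\mathbf v=(v,v_*)$ into
$$\mathbf v'=(v-y,\ v_*+y),\qquad y=(z\cdot\omega)\,\omega,\quad z=v-v_* .$$
Put $s=s(z,\omega)=|z\cdot\omega|/|z|$, the sine of half the deflection angle. We consider the kernels $B(z,\omega)=|z|^\gamma b(s)$, with $B(0,\cdot)=0$, where $b$ is locally Lipschitz on $]0,1]$ and
$$C^{-1}\le s^{1+\nu}b(s)\le C,\quad |sb'(s)|\le Cb(s),\quad 0\le\gamma<1,\quad \nu>0,\quad \kappa:=\gamma+\nu<2. \tag{1.1}$$
The physical examples are the repulsive forces $r^{-k}$, $k\ge5$, in dimension three, for which $\gamma=\frac{k-5}{k-1}$ and $\nu=\frac2{k-1}$.

A *Kac system* is any càdlàg solution $X=(X_1,\dots,X_N)$ of the martingale problem for
$$\mathcal L_NF(x)=\frac1{2N}\sum_{i\ne j}\lim_{\delta\to0}\int_{s>\delta}\big[F(x^{ij,\omega})-F(x)\big]B(x_i-x_j,\omega)\,d\omega,\qquad F\in C^2_b,$$
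where $x^{ij,\omega}$ is $x$ after the collision of $i$ and $j$. Solutions are obtained as limits of systems with a cutoff. Their uniqueness will not be used. The problem is to find the large deviations of $\pi^N_t=N^{-1}\sum_i\delta_{X_i(t)}$, $0\le t\le T$.

Write $\mathcal E(\mu)=\int|v|^2d\mu$ and $\overline{\mathcal E}(\pi)=\sup_t\mathcal E(\pi_t)$, and let $H$ denote relative entropy. We treat two initial laws.

**(C)** The $X_i(0)$ are independent, with a positive continuous density $m$ such that $|v|^{-2}\log m(v)\to-\alpha\in]-\infty,0[$ as $|v|\to\infty$. We set $e(\pi)=\overline{\mathcal E}(\pi)$.

**(M)** $X(0)$ is uniform on $\{\sum x_i=0,\ \sum|x_i|^2=Ne_0\}$, with $e_0>0$. We let $m$ be the centred Maxwellian of energy $e_0$, and set $\alpha=d/(2e_0)$ and $e(\pi)=e_0$.

Let $\tau(x)=e^x-x-1$ and
$$D\phi=\phi(v')+\phi(v_*')-\phi(v)-\phi(v_*),\qquad \mathcal A\phi(\mathbf v)=\lim_{\delta\to0}\int_{s>\delta}D\phi\,B\,d\omega .$$
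With a path $\pi$ of bounded energy we associate
$$R^\pi=\tfrac12\,dt\,\pi_t(dv)\,\pi_t(dv_*)\,B(z,\omega)\,d\omega,$$
$$\Lambda_\pi(\phi)=\pi_T(\phi_T)-\pi_0(\phi_0)-\int_0^T\Big[\pi_t(\partial_t\phi_t)+\tfrac12\pi_t^{\otimes2}(\mathcal A\phi_t)\Big]dt,$$
$$J(\pi)=\sup\Big\{\Lambda_\pi(\phi)-\int\tau(D\phi)\,dR^\pi\ ;\ \phi\in C_b^\infty([0,T]\times\mathbb R^d)\Big\}. \tag{1.2}$$
We show that, under (1.1) and either (C) or (M), $\pi^N$ satisfies the large deviation principle with rate function
$$I(\pi)=H(\pi_0|m)+\alpha\big[e(\pi)-\mathcal E(\pi_0)\big]+J(\pi) \tag{1.3}$$
on continuous paths with bounded energy and constant momentum. In case (M) the momentum must be zero and $\overline{\mathcal E}(\pi)\le e_0$. The rate is infinite on all other paths.

**The motivations.** The functional (1.2) is the conjugate of $u\mapsto\int\tau(u)\,dR^\pi$ restricted to the subspace $V=\{D\phi\}$. Such conjugates, over $\sigma$-finite measures, are the subject of Léonard's paper [Lé2]. He had met them in his work on Boltzmann equations [Lé1], and in [Lé2] he names large deviation lower bounds as a possible application.

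Without cutoff, the $\sigma$-finite setting is unavoidable. The measure $R^\pi$ has infinite mass and the particles collide infinitely often, so there is no finite empirical flux. It is also impossible to stop the collisions at a finite cost. Since $R^\pi$ is quadratic in $\pi$, duality alone does not give the lower bound.

**Some known results.** An upper bound with the dynamical rate $J$ was proved in [Lé1] for hard spheres and Maxwellian molecules. Heydecker [Hey] showed, for two integrable kernels, that $H(\pi_0|m)+J$ is not the true rate. His counterexample uses the solutions with increasing energy of Lu and Wennberg [LuW]. The energy correction in (1.3) was proposed by Basile, Benedetto, Bertini and Caglioti [BBBC2], who proved the corresponding upper bound for hard spheres. It is related to the singular term in the extension of Sanov's theorem in [LéN].

The lower bounds of [BBBO], [Hey] and [BBBC2] concern integrable kernels and paths whose flux has a finite second moment. Particular paths with varying energy are treated in [BBBC1] and [BBBC2]. For spatially inhomogeneous models, see [Rez] and [BGSS]. We know of no earlier lower bound with rate (1.3) for a kernel without cutoff.

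**Outline of the paper.** Section 2 represents $J$ by a control and proves the upper bound, by standard arguments. The rest of the paper is devoted to the lower bound.

In Section 3, a path is convolved with a Gaussian at almost no extra cost. After this smoothing, the grazing collisions have a small effect in total variation. In Section 4, the velocities are truncated and the missing energy is stored in a few atoms. The resulting path has jumps. Their total size is $o(1/\log\rho)$, where $\rho$ is the truncation radius.

In Section 6, the particles are made to follow this path, using two lemmas from Section 5. The grazing collisions run freely and are coupled with those of an auxiliary finite-state system. The jumps of the path are produced by forced collisions, at a cost of order $\log\rho$ per particle involved. The main result is Theorem 7.1.

## 2. Preliminaries

Let $\mathcal P$ be the space of probability measures on $\mathbb R^d$ with the weak topology. We use the metric $\mathsf d(\mu,\mu')=\sum_l2^{-l}|\mu(\phi_l)-\mu'(\phi_l)|$, where the $\phi_l\in C_c^\infty$ satisfy $\|\phi_l\|_{C^1}\le1$ and span a dense subspace of $C_0$. Let $\mathcal D$ be the Skorokhod space $D([0,T],\mathcal P)$. Let $\mathcal D_0$ be the set of continuous paths with $\overline{\mathcal E}(\pi)<\infty$ and constant momentum $\int v\,d\pi_t$. We put
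$$\langle z\rangle=1+|z|,\qquad \|x\|^2=\frac1N\sum_i|x_i|^2,\qquad \ell(f)=\tau^*(f-1)=f\log f-f+1 .$$
The quadratic Wasserstein distance is $W_2$. A Kac system conserves $\|X\|$ and $\sum X_i$.

**Collision estimates.** For fixed $\omega$, the map $\mathbf v\mapsto\mathbf v'$ is a linear isometric involution of $\mathbb R^{2d}$ which preserves $|z|$ and $s$. Write $\omega=\pm(s\hat z+\sqrt{1-s^2}\,\xi)$, where $\hat z=z/|z|$ and $\xi$ is a unit vector orthogonal to $z$. For functions of $\omega$, a bar denotes the average over $\xi$. Then
$$y=|z|\big(s^2\hat z+s\sqrt{1-s^2}\,\xi\big),\qquad |y|=|z|s,\qquad \bar y=s^2z. \tag{2.1}$$
Taylor's formula gives
$$|D\phi|\le C\|\phi\|_{C^1}(1\wedge|z|s),\qquad |\overline{D\phi}|\le C\|\phi\|_{C^2}(1\wedge|z|s)^2. \tag{2.2}$$
By (1.1), for $0<\delta\le1$,
$$\int_{s\le\delta}(1\wedge\langle z\rangle s)^2B\,d\omega\le C\langle z\rangle^\kappa(1\wedge\delta\langle z\rangle)^{2-\nu}\le C\min\big(\langle z\rangle^\kappa,\ \delta^{2-\kappa}\langle z\rangle^2\big). \tag{2.3}$$
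Hence $\mathcal A\phi$ and $\int\tau(D\phi)B\,d\omega$ are continuous and $O(\langle z\rangle^\kappa)$. Since $\kappa<2$, the functional
$$J_\phi(\pi)=\Lambda_\pi(\phi)-\int\tau(D\phi)\,dR^\pi$$
is continuous on each closed set $\{\overline{\mathcal E}\le K\}\subset\mathcal D$.

**The control of a path.** We use the following case of [Lé2, Proposition 6.2]. Let $R$ be a complete $\sigma$-finite measure, and let $M_\tau$ be the space of those $u$ with $\int\tau(\lambda u)\,dR<\infty$ for all real $\lambda$. If $\Lambda$ is a linear form on $M_\tau$ and $\sup_u\{\Lambda(u)-\int\tau(u)\,dR\}$ is finite, then $\Lambda=gR$ for some function $g$, and the supremum equals $\int\tau^*(g)\,dR$.

**Lemma 2.1.** *Let $\pi\in\mathcal D_0$ with $J(\pi)<\infty$. There is a Borel function $f\ge0$ such that*
$$J(\pi)=\int\ell(f)\,dR^\pi,\qquad \Lambda_\pi(\phi)=\int D\phi\,(f-1)\,dR^\pi\quad\text{for all }\phi. \tag{2.4}$$
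*Moreover, there are functions $\theta_\delta\ge0$ with $\int_0^T\theta_\delta=o(1/\log\delta^{-1})$ as $\delta\to0$, such that for $t<t'$ and $\phi\in C_b^\infty(\mathbb R^d)$,*
$$\Big|\pi_{t'}(\phi)-\pi_t(\phi)-\int_{]t,t']\times\{s>\delta\}}D\phi\,f\,dR^\pi\Big|\le\|\phi\|_{C^2}\int_t^{t'}\theta_\delta. \tag{2.5}$$

*Proof.* By (2.2) and (2.3), $V\subset M_\tau$. As $J(\pi)<\infty$, the form $\Lambda_\pi$ vanishes whenever $D\phi=0$ almost everywhere, so it is defined on $V$. By the Hahn–Banach theorem, it extends to a form on $M_\tau$ dominated by $J(\pi)+\int\tau(u)\,dR^\pi$. The quoted result gives $f=1+g$ with $\int\ell(f)\,dR^\pi\le J(\pi)$. Young's inequality gives the reverse inequality.

Since $\pi$ is continuous, (2.4) can be localized to $]t,t']$. By (2.2) and (2.3), we get (2.5) with
$$\int_0^T\theta_\delta\le C\delta^{2-\kappa}+C\int_{s\le\delta}(1\wedge|z|s)\,|f-1|\,dR^\pi.$$
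Let $K=\delta^{-(2-\kappa)/2}$. On $\{f\le K\}$ we have $(f-1)^2\le CK\ell(f)$. By the Cauchy–Schwarz inequality, this set contributes at most $C(K\delta^{2-\kappa})^{1/2}$. For large $K$, the rest is at most
$$\int_{f>K}f\,dR^\pi\le\frac2{\log K}\int_{f>K}\ell(f)\,dR^\pi=o(1/\log K).\qquad■ \tag{2.6}$$

**A priori estimates for the particles.** From now on, $I$ is defined on $\mathcal D$ as in the introduction.

**Lemma 2.2.** *Under (C) or (M), the sequence $\pi^N$ is exponentially tight and satisfies the large deviation upper bound with rate $I$. For every $c>0$,*
$$\lim_{h\to0}\limsup_N\frac1N\log P\Big(\sup_{t,t'\le T+1,\ |t-t'|\le h}\mathsf d(\pi^N_t,\pi^N_{t'})>c\Big)=-\infty. \tag{2.7}$$

*Proof.* In both cases,
$$\lim_{K\to\infty}\limsup_N\frac1N\log P(\|X\|^2>K)=-\infty. \tag{2.8}$$
The variable $\exp(NJ_\phi(\pi^N))$ is the terminal value of a positive martingale starting from $1$. Apply Doob's inequality to this martingale with the test function $\lambda\phi_l$, $\lambda>0$. On $\{\|X\|^2\le K\}$, an increase of $\pi^N(\phi_l)$ by $c$ from its value at a given time, within time $h$, has probability at most $\exp[-N(\lambda c-C_{K,\lambda,l}h)]$. The same holds for decreases. This proves (2.7). As $\{\mathcal E\le K\}$ is compact, exponential tightness follows from [FeK, Theorem 4.1].

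It remains to estimate the probability of small neighbourhoods of a path $\pi$. For $\pi\notin\mathcal D_0$ the local rate is infinite. This follows from (2.7) and (2.8), because the paths with $\overline{\mathcal E}\le K$ and constant momentum form a closed set.

Let $\pi\in\mathcal D_0$ and assume (C). For $0\le a<\alpha$ and $\varphi\in C_b$,
$$E\exp N\Big[\pi^N_0(\varphi)+a\|X\|^2-\log m\big(e^{\varphi+a|v|^2}\big)+J_\phi(\pi^N)\Big]=1.$$
We have $\|X\|^2=\overline{\mathcal E}(\pi^N)$, and $\overline{\mathcal E}$ is lower semicontinuous. By (2.8) and Chebyshev's inequality, the local rate at $\pi$ is at least
$$\pi_0(\varphi)-\log m\big(e^{\varphi+a|v|^2}\big)+a\overline{\mathcal E}(\pi)+J_\phi(\pi).$$
The supremum over $\varphi$ of the first two terms is $H(\pi_0|m)-a\mathcal E(\pi_0)$. Optimizing over $\phi$ and $a$ gives $I(\pi)$.

Assume (M). A path with nonzero momentum, or with $\overline{\mathcal E}>e_0$, has a neighbourhood of probability zero. By [BBBC2, Theorem 2.2], $\pi_0^N$ satisfies the large deviation principle with rate $H(\mu|m)+\alpha[e_0-\mathcal E(\mu)]$ on centred measures of energy at most $e_0$. We conclude by using the martingale conditionally on $X(0)$. ■

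## 3. Gaussian smoothing of a path

Let $\Gamma_\varepsilon$ be the centred Gaussian density with covariance $\varepsilon^2\mathrm{Id}$. Convolution with $\Gamma_\varepsilon$ commutes with the collision operator of Maxwellian molecules [Bob]. Erbar [Erb] smooths fluxes for bounded kernels by keeping $\omega$ fixed. This changes the deflection angle, which we cannot afford near the singularity. We use instead a coupling which preserves the angle exactly.

**Lemma 3.1.** *For $\varepsilon,r_0>0$, there is a random pair $(r,O)\in\,]0,\infty[\,\times SO(d)$ such that, for every $z$ with $|z|=r_0$, the vector $rOz$ is Gaussian with mean $z$ and covariance $2\varepsilon^2\mathrm{Id}$. Its law is measurable in $r_0$. The pairs can be chosen so that $r\to1$ almost surely as $\varepsilon\to0$.*

*Proof.* By the skew product decomposition [ItM], Brownian motion from $z$ has the law of $\varrho_t\Theta(C_t)$. Here $\varrho$ is a $d$-dimensional Bessel process from $r_0$, $C_t=\int_0^t\varrho^{-2}$, and $\Theta$ is an independent spherical Brownian motion from $\hat z$.

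The spherical Laplacian is $\sum_{k<l}(x_k\partial_l-x_l\partial_k)^2$. We may therefore take $\Theta(t)=O_t\hat z$, where $O_t$ is a Brownian motion on $SO(d)$ which starts from the identity and does not depend on $z$. Take $r=\varrho_t/r_0$ and $O=O_{C_t}$ at $t=2\varepsilon^2$. ■

Let $\sigma$ be a path of finite measures and $Q$ a finite measure in the variables $(t,\mathbf v,\omega)$. We say that $(\sigma,Q)$ has *defect at most $c$* if there is $\theta\ge0$ with $\int_0^T\theta\le c$ such that
$$\Big|\sigma_{t'}(\phi)-\sigma_t(\phi)-\int_{]t,t']}D\phi\,dQ\Big|\le\|\phi\|_\infty\int_t^{t'}\theta \tag{3.1}$$
for all $t<t'$ and all bounded Borel $\phi$.

**Proposition 3.2.** *Let $\pi\in\mathcal D_0$ with $J(\pi)<\infty$, and let $\pi_t^\varepsilon=\pi_t*\Gamma_\varepsilon$. There are functions $f^\varepsilon\ge0$ such that:*

(a) $\limsup_{\varepsilon\to0}\int\ell(f^\varepsilon)\,dR^{\pi^\varepsilon}\le J(\pi)$;

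(b) *for fixed $\varepsilon$, the pair $(\pi^\varepsilon,1_{s>\delta}f^\varepsilon R^{\pi^\varepsilon})$ has defect $o(1/\log\delta^{-1})$.*

*Proof.* Let $f$ be given by Lemma 2.1.

*Construction.* For $z\ne0$, define a random $(\tilde{\mathbf v},\tilde\omega)$ as follows. Add an independent centred Gaussian vector of covariance $\varepsilon^2\mathrm{Id}/2$ to $(v+v_*)/2$, and put $\tilde z=rOz$, $\tilde\omega=O\omega$. This preserves $s$, and $\tilde z'=rOz'$. By Lemma 3.1, both $\tilde{\mathbf v}-\mathbf v$ and $\tilde{\mathbf v}'-\mathbf v'$ have density $G=\Gamma_\varepsilon^{\otimes2}$. Hence
$$D(\Gamma_\varepsilon*\phi)(\mathbf v,\omega)=E\,D\phi(\tilde{\mathbf v},\tilde\omega). \tag{3.2}$$

Let $\mathbf R$ be the measure $R^\pi$ enlarged by this randomness. Put $\lambda=(|z|/|\tilde z|)^\gamma$ and
$$\mathbf M=\tfrac12\,dt\,\pi_t^{\otimes2}(d\mathbf v)\,G(\tilde{\mathbf v}-\mathbf v)\,d\tilde{\mathbf v}\,B(\tilde z,\tilde\omega)\,d\tilde\omega.$$
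On $\{z\ne0\}$, $\mathbf M$ is the image of $\lambda^{-1}\mathbf R$. We write $[\,\cdot\,]$ for the corresponding conditional mean given $(t,\mathbf v,\tilde{\mathbf v},\tilde\omega)$. Integrating $\mathbf v$ out of $\mathbf M$ gives $R^{\pi^\varepsilon}$.

Let $\iota$ be the involution which replaces $\tilde{\mathbf v}$ by $\tilde{\mathbf v}'$. It preserves $\lambda$ and $s$, and changes the sign of $D\phi(\tilde{\mathbf v},\tilde\omega)$. Put
$$a=1\wedge\frac{G(\tilde{\mathbf v}'-\mathbf v)}{G(\tilde{\mathbf v}-\mathbf v)},\qquad h=\lambda f+(1-\lambda)a=1+\lambda(f-1)+(\lambda-1)(1-a).$$
The measure $a\mathbf M$ is invariant under $\iota$, and $a=1$ on $\{z=0\}$.

The function $h$ may be negative, so we reverse the collisions of its negative part. On $\{z\ne0\}$, let $w$ be the density with respect to $\mathbf M$ of the image of $[h_-]\mathbf M$ under $\iota$. Since $h_-\le\lambda a$, we have $w\le\lambda$. Therefore
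$$\int w^2d\mathbf M\le\int\lambda w\,d\mathbf M=\int h_-\,d\mathbf R. \tag{3.3}$$
Put $F=[h_+]+w$ on $\{z\ne0\}$ and $F=1$ on $\{z=0\}$. Let $f^\varepsilon$ be the conditional mean of $F$ under $\mathbf M$ given $(t,\tilde{\mathbf v},\tilde\omega)$.

*Proof of (b).* On $\{s>\delta\}$ all these measures are finite, and the $\iota$-invariant ones annihilate $D\phi$. So (3.2) gives, on every time interval,
$$\int_{s>\delta}D\phi\,f^\varepsilon dR^{\pi^\varepsilon}=\int_{s>\delta}D(\Gamma_\varepsilon*\phi)\,f\,dR^\pi.$$
Now apply (2.5) to $\Gamma_\varepsilon*\phi$, whose $C^2$ norm is at most $C_\varepsilon\|\phi\|_\infty$.

*Proof of (a).* The function $\sqrt\ell$ decreases on $[0,1]$ and is $1$-Lipschitz on $[1,\infty[$. Thus $\sqrt{\ell(x+w)}\le\sqrt{\ell(x)}+w$ for $x,w\ge0$. With Jensen's inequality and (3.3),
$$\Big(\int\ell(f^\varepsilon)\,dR^{\pi^\varepsilon}\Big)^{1/2}\le\Big(\int\lambda^{-1}\ell(h_+)\,d\mathbf R\Big)^{1/2}+\Big(\int h_-\,d\mathbf R\Big)^{1/2}. \tag{3.4}$$
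As $\varepsilon\to0$, the two integrands on the right tend pointwise to $\ell(f)$ and $0$.

To dominate them, let $\psi(x)=\ell(1+|x|)$. This convex function satisfies
$$\ell((1+x)_+)\le4\psi(x),\quad \psi(f-1)\le\ell(f),\quad \psi(x)\le x^2,\quad \psi(\lambda x)\le(\lambda\vee\lambda^2)\psi(x).$$
Also $h_-=0$ when $\lambda\le1$, and $h_-\le(\lambda(1-f)_+-1)_+\le2\lambda^2\ell(f)$ when $\lambda>1$. Hence
$$\lambda^{-1}\ell(h_+)+h_-\le C(1+\lambda^2)\ell(f)+C\lambda^{-1}(\lambda-1)^2(1-a)^2. \tag{3.5}$$
Since $2\gamma<d$, $E\lambda^2$ is bounded uniformly in $z$ and $\varepsilon$, and tends to $1$ for each $z\ne0$. So the first term of (3.5) converges in $L^1(\mathbf R)$.

The second term vanishes if $\gamma=0$. Suppose $\gamma>0$, and write $z=\varepsilon x$, $\tilde z=\varepsilon(x+g)$, where $g$ is centred Gaussian with covariance $2\,\mathrm{Id}$. Bounding $1-a$ by the absolute value of the logarithm of the ratio defining $a$, we find
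$$1-a\le(1+|g|)\,(1\wedge|x+g|s).$$
Moreover $\int(1\wedge ts)^2b\,d\omega\le Ct^\nu$ for all $t>0$. Therefore
$$E\int\lambda^{-1}(\lambda-1)^2(1-a)^2B\,d\omega\le C\varepsilon^\gamma E\Big[(1+|g|)^2\big(|x|^\gamma-|x+g|^\gamma\big)^2|x+g|^{\nu-\gamma}\Big].$$
The last expectation is bounded for $|x|\le1$. For $|x|\ge1$ it is at most $C|x|^{\kappa-2}$, because $\big||x|^\gamma-|x+g|^\gamma\big|\le|x|^{\gamma-1}|g|$. So the second term of (3.5) has integral $O(\varepsilon^\gamma)$. The generalized dominated convergence theorem applied to (3.4) proves (a). ■

## 4. Reduction to bounded velocities

In Sections 4 to 6, $(\pi,f)$ denotes one of the pairs $(\pi^\varepsilon,f^\varepsilon)$ of Proposition 3.2, with $\int\ell(f)\,dR^\pi<\infty$. We write $u$ for its momentum and fix $e>\overline{\mathcal E}(\pi)$. Constants $C$ may depend on these data, but not on $\delta$ or $N$. For small $\delta>0$, put
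$$\rho=\delta^{-64/(2-\kappa)^2}\ge\delta^{-16},\qquad \beta=(d^2e+1)\rho^{-2},\qquad A=\{|v|^2+|v_*|^2\le\rho^2\}.$$
Let $f_\delta=f$ on $\{s>\delta,\ f\le1/\delta\}$, and $f_\delta=1$ elsewhere. Define
$$\sigma_t=(1-\beta)1_{|v|\le\rho}\,\pi_t,\qquad Q=(1-\beta)^2\,1_A\,1_{s>\rho^{-2}}\,f_\delta R^\pi.$$

**Lemma 4.1.** *The pair $(\sigma,Q)$ has defect $o(1/\log\rho)$.*

*Proof.* We start from Proposition 3.2(b). Replacing $f$ by $f_\delta$ on $\{s>\delta\}$ adds $o(1/\log\rho)$ to the defect, by (2.6). Restricting to $A$ adds at most $C\delta^{-3}\rho^{\gamma-2}$.

Next we add the flux $1_A1_{\rho^{-2}<s\le\delta}R^\pi$. By (2.3), its part on $\{|z|s>1\}$ has mass at most $C\delta^{2-\kappa}$. For the other part, let $F_t$ be the density of $\pi_t^{\otimes2}$. The change of variables $\mathbf v\mapsto\mathbf v'$ replaces the integrand $F_tD\phi$ by
$$(\phi(v)+\phi(v_*))\,(F_t(\mathbf v')-F_t(\mathbf v)).$$
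By (2.1) and Taylor's formula, the average over $\xi$ of the last factor is at most $C(1\wedge\langle z\rangle s)^2F_t^\sharp(\mathbf v)$ in absolute value. Here $F_t^\sharp(\mathbf v)$ is the supremum of $|\nabla F_t|+|\nabla^2F_t|$ on the ball of radius $2$ around $\mathbf v$. Since $F_t$ is a Gaussian convolution, $\int\langle z\rangle^2F_t^\sharp\,d\mathbf v\le C$. By (2.3), this part also adds at most $C\delta^{2-\kappa}$.

The flux now involves only velocities in the ball $\{|v|\le\rho\}$, so restricting $\pi_t$ to this ball does not increase the defect. Finally, the estimates above show that the action of the flux on $D\phi$ has total variation at most $C\delta^{-3}$, in the sense of (3.1). So the factors $1-\beta$ and $(1-\beta)^2$ add at most $C\beta\delta^{-3}$. ■

We now turn the defect into finitely many conservative jumps. The mass which a modified flux fails to provide is supplied in advance, as in [BBBO]. We do this on short time intervals, so that the extra mass carries little energy.

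**Proposition 4.2.** *For small $\delta$, there are times $0=t_0<\dots<t_n=T$ with $n\le2\rho^4$, and a right-continuous path $p_t\ge\sigma_t$ of probability measures on $\{|v|\le\rho\}$, such that:*

(a) *each $p_t$ has momentum $u$ and energy $e$, and $p_t-\sigma_t$ has mass at most $C\rho^{-2}$;*

(b) *$p_{t'}(\phi)-p_t(\phi)=\int_{]t,t']}D\phi\,dQ$ for $t_k\le t<t'<t_{k+1}$ and bounded Borel $\phi$;*

(c) *the numbers $M_k=\frac12\|p_{t_k}-p_{t_k-}\|_{TV}$, $0<k<n$, have sum $o(1/\log\rho)$.*

*Proof.* The expression inside the absolute value in (3.1) is the integral of $\phi$ over $]t,t']\times\mathbb R^d$ against a signed measure $\Sigma$. By Lemma 4.1, $|\Sigma|$ has mass $o(1/\log\rho)$. It is carried by $\{|v|\le\rho\}$, and its time marginal is absolutely continuous. Choose the $t_k$ so that $|\Sigma|$ gives mass at most $\rho^{-4}$ to each interval. On $[t_k,t_{k+1}[$, put
$$\sigma'_t=\sigma_t+\Sigma_+(]t,t_{k+1}]\times\cdot)+\Sigma_-(]t_k,t]\times\cdot).$$
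The last interval is taken to include $T$. Then $\sigma'$ satisfies (b), so its mass, momentum and energy are constant on each interval. Its jumps have total size at most $\|\Sigma\|_{TV}$.

Let $E=e-\mathcal E(\sigma_t')$, $\mathsf p=u-\int v\,d\sigma_t'$ and $E_\rho=\int_{|v|>\rho}|v|^2d\pi_t$. We have
$$E\ge e-\overline{\mathcal E}(\pi)+E_\rho-\rho^{-2},\qquad \rho|\mathsf p|\le E_\rho+C/\rho.$$
Thus $\rho|\mathsf p|\le E\le e$ for small $\delta$. Let $(\mathsf e_l)$ be the canonical basis of $\mathbb R^d$. Add to $\sigma_t'$ the masses
$$\frac d{2\rho^2}(E\pm\rho\,\mathsf p_l)\quad\text{at the points}\quad\pm\frac\rho d\,\mathsf e_l,\qquad 1\le l\le d.$$
They carry momentum $\mathsf p$, energy $E$ and mass $d^2E\rho^{-2}$. By the choice of $\beta$, the total mass is still at most one. Put the remaining mass at the origin. This defines $p_t$, and (a) and (b) hold.

The added masses are affine functions of the moments of $\sigma'_t$. Their jumps are at most $C$ times those of $\sigma'$ in total variation. This gives (c). ■

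Let $w_t(\mathbf v)\in[0,1]$ be a Borel density of $1_A\sigma_t^{\otimes2}$ with respect to $p_t^{\otimes2}$, vanishing outside $A$. Then
$$Q=qR^p,\qquad q=w\,1_{s>\rho^{-2}}\,f_\delta\le1/\delta. \tag{4.1}$$
We have $\int(1-w_t)\,dp_t^{\otimes2}\le C\rho^{-2}$. Hölder's inequality and the energy bound give
$$\int(1-w_t)\langle z\rangle^\kappa\,dp_t^{\otimes2}\le C\rho^{\kappa-2}. \tag{4.2}$$

## 5. Two lemmas on collisions

**Small collisions.** Put $s_z=\delta/\langle z\rangle$, with $\delta\le1/2$. We call a collision *small* if $s\le s_z$, and *large* otherwise. By (1.1),
$$\int_{\rm small}s^2B\,d\omega\le C\langle z\rangle^{\kappa-2}\le C,\qquad \int_{\rm large}B\,d\omega\le C\delta^{-2}\langle z\rangle^\kappa. \tag{5.1}$$

The next lemma is a variant of Tanaka's coupling [Tan], with the parametrization of [FoG] and [FoM]. The threshold $s_z$ decreases with $|z|$, and this makes the first bound in (5.1) uniform. As a result, the small collisions will obey a Lipschitz estimate whose constant does not depend on the velocities.

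**Lemma 5.1.** *Let $z\ne0$ and $|Z-z|\le|z|/2$. There is a bijection $\omega\mapsto\Omega$ from the small collisions of $z$ to those of $Z$, jointly measurable with $(z,Z)$, which carries $B(z,\omega)d\omega$ to $B(Z,\Omega)d\Omega$. With $Y=(Z\cdot\Omega)\Omega$ and $s=s(z,\omega)$,*
$$|Y-y|\le Cs|Z-z|,\qquad |\overline{Y-y}|\le Cs^2|Z-z|,\qquad |\overline Y|\le Cs^2|z|.$$

*Proof.* Let $\Theta(x)=\int_{s>x}b\,d\omega$. On $]0,1/2]$, the ratio $-x\Theta'(x)/\Theta(x)$ lies between two positive constants. For $r>0$ and $x\ge0$, define $s(r,x)$ by
$$\Theta(s(r,x))=\Theta\Big(\frac\delta{1+r}\Big)+xr^{-\gamma}.$$
The small collisions of $z$ are parametrized by $x$, $\xi$ and the sign of $\omega$, with $s=s(|z|,x)$. In these coordinates, $B\,d\omega$ is $dx$ times the uniform probability.

Differentiating in $r$ gives $|r\,\partial_r\log s(r,x)|\le C$. Hence
$$|s(|Z|,x)-s(|z|,x)|\le Cs|Z-z|/|z|.$$
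Let $O$ be the plane rotation which sends $\hat z$ to $\hat Z$, so that $\|O-\mathrm{Id}\|\le C|Z-z|/|z|$. Define $\Omega$ by keeping $x$ and the sign, and replacing $\xi$ by $O\xi$. The three bounds follow from (2.1). ■

Suppose that $(X_i,X_j)$, with relative velocity $Z$, jumps by $(-Y,Y)$, and that $(v,v_*)$ jumps by $(-y,y)$. Then $|X_i-v|^2+|X_j-v_*|^2$ changes by
$$2|Y-y|^2-2(Z-z)\cdot(Y-y). \tag{5.2}$$
This is zero if both pairs collide with the same $\omega$. It equals $2z\cdot Y$ if only the first pair collides, and $2Z\cdot y$ if only the second does.

**Connecting two configurations.**

**Lemma 5.2.** *Two configurations of $L\ge2$ velocities with the same momentum and energy are connected by at most $4L$ collisions.*

*Proof.* We may assume that the momentum is zero. A collision can replace $(v,v_*)$ by any antipodal pair of the sphere with diameter $[v,v_*]$.

Suppose that at least three velocities are nonzero. Two of them satisfy $v_1\cdot v_2<0$. Let $v_3$ be a third. The origin is inside the sphere with diameter $[v_1,v_2]$, so one collision makes $v_1$ orthogonal to $v_3$. A second collision turns $(v_1,v_3)$ into $(0,v_1+v_3)$. The number of nonzero velocities has decreased.

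After at most $2(L-2)$ collisions, at most two nonzero velocities remain, and they are opposite. Two exchanges, which are collisions, bring them to the first two places. One more collision aligns them with $\mathsf e_1$. The result depends only on the energy. Since collisions are involutions, the lemma follows. ■

## 6. Steering the particles

**Changes of measure.** We enlarge the probability space by independent uniform variables and Poisson clocks. After randomizing the order of the pair and the sign of $\omega$, the collisions $(t,i,j,\omega)$ form a random measure with compensator $(2N)^{-1}B_{ij}\,dt\,d\omega$, where $B_{ij}=B(X_i-X_j,\omega)$.

We use Girsanov's theorem in the following form (see [JaS, Chapter III]). Let $\hat P_0$ be a probability on $\mathcal F_0$. Let $\hat B_{ij}\ge0$ be predictable and vanish where $B_{ij}$ does. Assume that $\int|\hat B_{ij}-B_{ij}|\,d\omega$ and $\int\ell(\hat B_{ij}/B_{ij})B_{ij}\,d\omega$ are bounded by a finite $\mathcal F_0$-measurable variable. Then the exponential martingale defines a law $\hat P$ which extends $\hat P_0$, under which the collisions have intensity $(2N)^{-1}\hat B_{ij}$, and
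$$H(\hat P|P)=H(\hat P_0|P)+\hat E\int dt\,\frac1{2N}\sum_{i\ne j}\int\ell(\hat B_{ij}/B_{ij})B_{ij}\,d\omega. \tag{6.1}$$
This holds on bounded time intervals. It holds on $[0,\infty[$ when the right-hand side stays bounded, because the martingale is then uniformly integrable.

The extra randomness serves to drive an auxiliary finite-state process. Its jumps may be attached to collisions or may occur alone, and they cost no entropy.

We shall also use the elementary bound, for $\chi\ge0$,
$$\ell\Big(\frac{B1_{\rm small}+\chi}B\Big)B\le B1_{\rm large}+\chi\log\Big(1+\frac\chi B\Big), \tag{6.2}$$
and the entropy inequality
$$\hat P(\mathcal G)\,\log\frac1{P(\mathcal G)}\le H(\hat P|P)+1. \tag{6.3}$$

**Proposition 6.1.** *Assume (C) or (M). Suppose that for each small $\delta$ and each $N$ there are a probability $\hat P_0$ on $\mathcal F_0$ and $\mathcal F_0$-measurable vectors $V_1,\dots,V_N$, independent with law $p_0$ under $\hat P_0$, such that*
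$$\limsup_N\hat E_0\|X(0)-V\|^2\le C\rho^{-2},\qquad \limsup_{\delta\to0}\limsup_N\frac1NH(\hat P_0|P)\le H_0<\infty.$$
*Then, for every open neighbourhood $\mathcal O$ of $\pi$,*
$$\liminf_N\frac1N\log P(\pi^N\in\mathcal O)\ge-H_0-\int\ell(f)\,dR^\pi.$$

*Proof.* Partition $\{|v|\le\rho\}$ into finitely many Borel cells of diameter at most $\eta\le\rho^{-5}$. Choose a point in each cell, and identify the cell with this point. The mesh $\eta$ will depend on $\delta$. Throughout the proof, $N\to\infty$ first, and estimates are understood up to terms which vanish in this limit. In particular $\hat E\|X\|^2\le C$.

We construct $\hat P$ together with an auxiliary configuration $U=(U_1,\dots,U_N)$. Initially, $U_i$ is the cell of $V_i$. Two kinds of phases alternate. In a *tracking phase*, a clock $t$ runs through $[t_k,t_{k+1}[$ at unit speed. In a *repair phase*, the clock is stopped at $t_k$. After the last phase, the intensities are left unchanged.

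*Step 1. The tracking phases.* Let $p_t(\cdot|U_i)$ be $p_t$ conditioned on the cell $U_i$, or the Dirac mass at $U_i$ if this cell is $p_t$-null. Consider an ordered pair $(i,j)$ and put $Z=X_i-X_j$. Its transition rates are the averages, over
$$\mathbf v\sim p_t(\cdot|U_i)\otimes p_t(\cdot|U_j),$$
of the rates described below. An *auxiliary collision* sends $(U_i,U_j)$ to the cells of $\mathbf v'$.

- Auxiliary collisions occur with intensity $(2N)^{-1}q(t,\mathbf v,\omega)B(z,\omega)$.
- Small collisions of $(X_i,X_j)$ occur with their natural intensity. If $z\ne0$ and $|Z-z|\le|z|/2$, the small auxiliary collisions are attached to them by Lemma 5.1, with acceptance probability $q$. Otherwise the small auxiliary collisions occur alone.
- Each large auxiliary collision is accompanied by an additional collision of $(X_i,X_j)$ with the same $\omega$, unless $|Z|\le\rho^{-4}$. There are no other collisions of $(X_i,X_j)$.

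The second rule makes sense because $q=w1_{s>\rho^{-2}}\le1$ on small collisions. Note also that on these collisions $q$ does not depend on $\xi$.

During a tracking phase, $U$ is a mean-field Markov chain with finitely many states per particle and bounded rate coefficients. The frequencies of the cells converge to the solution of a finite system of differential equations with a quadratic right-hand side. This is the usual martingale and Gronwall argument [Kur], which allows measurable dependence on time. By (4.1) and Proposition 4.2(b), the $p_t$-masses of the cells solve this system. The frequencies therefore converge in probability to these masses, provided they do so at the start of the phase. This holds at time $0$, and Step 2 ensures it at each $t_k$.

Let $\mathbb E_t$ denote expectation at clock time $t$ over $\hat P$, a uniformly chosen pair $(i,j)$, and $\mathbf v$. Under $\mathbb E_t$, the law of $\mathbf v$ tends to $p_t^{\otimes2}$ in total variation.

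We now integrate (5.2) against the rates, omitting the factor $(2N)^{-1}$. For coupled small collisions, Lemma 5.1, (5.1) and (2.3) give the bound
$$C|Z-z|^2+C|z|^2\int_{\rm small}(1-q)s^2B\,d\omega\le C|Z-z|^2+C\langle z\rangle^\kappa\big(1-w+\rho^{\nu-2}\big).$$
If the small collisions are not coupled, then $|z|,|Z|\le3|Z-z|$, and they contribute at most $C|z||Z|\le C|Z-z|^2$. Large collisions contribute nothing unless $|Z|\le\rho^{-4}$. In that case they contribute at most $C\rho^{-3}\delta^{-3}\langle z\rangle^\kappa\le C\rho^{-2}\langle z\rangle^\kappa$.

Replacing $\mathbf v$ and $\mathbf v'$ by their cells changes the mean drift by at most $C_\delta\eta$. Indeed, the auxiliary rates are bounded, and the drift due to unaccompanied small collisions of $X$ changes by at most $C\eta|Z|$. Choose $\eta$ so that $C_\delta\eta\le\rho^{-2}$. With (4.2), we obtain
$$\frac d{dt}\hat E\|X-U\|^2\le C\big(\hat E\|X-U\|^2+\rho^{\kappa-2}\big). \tag{6.4}$$
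The constant $C$ does not depend on $\delta$.

*Step 2. The repair phases.* If $M_k=0$, there is nothing to do. Otherwise, write
$$p_{t_k}-p_{t_k-}=M_k(\mu^+-\mu^-),$$
where $\mu^\pm$ are mutually singular probability measures. They have the same momentum and energy.

There are an integer $L$ with $2\le L\le\rho^C$, and two configurations $W^\pm$ of $L$ velocities with equal momenta and energies, whose empirical measures are within $C\rho^{-5}$ of $\mu^\pm$ in $W_2$. To see this, cut the ball into at most $(C\rho^6)^d$ pieces of diameter at most $\rho^{-5}$. Round their masses down to multiples of $1/L$ and put the remainder at the origin. Means and standard deviations are $1$-Lipschitz for $W_2$. So a displacement of $W^+$ of size $O(\rho^{-5})$ makes the moments equal. This displacement is a translation and a dilation, unless $W^+$ is constant, in which case we replace $W^+$ by $W^-$.

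Let $K=\lfloor M_kN/L\rfloor$. Form a configuration of $N$ velocities in the ball as follows. It contains $L$ blocks, the $l$-th of which consists of $K$ copies of $W_l^-$. The counting measure of the other points, divided by $N$, converges to $p_{t_k}\wedge p_{t_k-}$. Replace $U$ by the nearest permutation of this configuration. By Step 1, this moves $U$ by at most $C\rho^{-5}$ in $L^2(\hat P)$.

By Lemma 5.2, at most $4L$ collisions lead from $W^-$ to $W^+$. All speeds along the way are at most $\rho\sqrt L$. We perform each of these collisions in a *round*. Put $\varepsilon_1=\rho^{-11}L^{-2}$.

A round involves two blocks and a parameter $\omega_0$. When $l$ unused indices remain in each block, each of the $l^2$ pairs is selected at rate $K/(\varepsilon_1l^2)$, and its two indices become used. The selected pair of $U$ collides with parameter $\omega_0$. The same pair of $X$ collides with a parameter uniform in the cap of radius $\varepsilon_1$ around $\omega_0$, unless $|Z|\le\varepsilon_1$, in which case it does nothing. Apart from these selections, $X$ performs only its small collisions, with their natural intensity. The round ends after $K$ selections. Given its past, its mean duration is $\varepsilon_1$.

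Collisions preserve $\|X\|$ and $\|U\|$, and the collision with parameter $\omega_0$ is an isometry. So one selection increases $\|X-U\|^2$ by at most
$$CN^{-1}\rho\sqrt L\,\varepsilon_1(1+|Z|).$$
The mean of $|Z|$ over the $l^2$ available pairs is at most $2\|X\|\sqrt{N/l}$, and $\sum_{l\le K}\sqrt{N/l}\le2N$. The small collisions add a drift of at most $C\rho\|X\|$. Thus a round increases $\hat E\|X-U\|^2$ by at most $C\rho\sqrt L\,\varepsilon_1$. All the rounds of the phase together increase it by at most $C\rho^{-10}$.

At the end of the phase, we take a configuration of cells whose frequencies converge to the $p_{t_k}$-masses, and replace $U$ by its nearest permutation. This again moves $U$ by at most $C\rho^{-5}$.

Hence a repair phase increases $(\hat E\|X-U\|^2+\rho^{\kappa-2})^{1/2}$ by at most $C\rho^{-5}$. There are at most $2\rho^4$ such phases. Together with (6.4), this gives
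$$\hat E\|X-U\|^2\le C\rho^{\kappa-2} \tag{6.5}$$
at every clock time of the tracking phases. The total duration of the repair phases has mean at most $4Ln\varepsilon_1\le C\rho^{-7}$.

*Step 3. The entropy of the repair phases.* We use (6.2). By (5.1), its first term contributes at most $CN\delta^{-2}\rho^{-7}$ to (6.1).

For the second term, note that $B\ge\varepsilon_1/C$ when $|Z|>\varepsilon_1$. So, when $l$ indices remain in each block,
$$1+\chi/B\le CNK\,l^{-2}\varepsilon_1^{-d-1}.$$
Summing the logarithms over $l\le K$, we see that a round costs at most $K\log(CNK^{-1}\varepsilon_1^{-d-1})$. The phase at $t_k$ therefore costs at most $CNM_k\log(\rho/M_k)$. Let $M=\sum M_k$. By concavity and Proposition 4.2(c),
$$\sum_kM_k\log\frac\rho{M_k}\le M\log\frac{n\rho}M\longrightarrow0\qquad(\delta\to0).$$

*Step 4. The entropy of the tracking phases.* By convexity of $\ell$, their contribution to (6.1) is at most $\frac N2\int_0^T\mathbb E_t(\mathsf c)\,dt$, where
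$$\mathsf c=\int\ell\Big(\frac{B(Z,\omega)1_{{\rm small}(Z)}+\chi}{B(Z,\omega)}\Big)B(Z,\omega)\,d\omega,\qquad \chi=qB(z,\omega)\,1_{{\rm large}(z)}\,1_{|Z|>\rho^{-4}}.$$
Put $\varepsilon_2=\rho^{(\kappa-2)/4}$. Call a pair *accurate* if $|z|\ge\varepsilon_2$ and $|Z-z|\le\delta^6\varepsilon_2$.

The densities of the $\pi_t$ are uniformly bounded. By Proposition 4.2(a) and (6.5), a pair is inaccurate with probability at most $C\delta^{-12}\varepsilon_2^2$. For any pair, $\chi/B(Z,\omega)\le\rho^C$, so (6.2) and (5.1) give
$$\mathsf c\le C\delta^{-3}\log\rho\ \big(\langle z\rangle^\kappa+\langle Z\rangle^\kappa\big).$$
By Hölder's inequality, the inaccurate pairs contribute at most
$$C\delta^{-3}\log\rho\ (\delta^{-12}\varepsilon_2^2)^{1-\kappa/2}\le C\delta^{-15}\rho^{-(2-\kappa)^2/4}\log\rho=C\delta\log\rho.$$

For an accurate pair, we have $|Z|>\rho^{-4}$ and
$$|s(Z,\omega)-s(z,\omega)|+|s_Z-s_z|\le C\delta^5s_z.$$
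By (1.1), $B(Z,\omega)/B(z,\omega)=1+O(\delta^5)$ on $\{s\ge s_z/2\}$. There are three sets of parameters $\omega$.

- Where both collisions are small, the integrand of $\mathsf c$ vanishes.
- Where both are large, it is at most $(\ell(q)+C\delta^4)B(z,\omega)$.
- The remaining set lies in $\{|s/s_z-1|\le C\delta^5\}$, whose $B\,d\omega$-measure is at most $C\delta^3\langle z\rangle^\kappa$. On it the integrand is at most $C\delta^{-2}B(z,\omega)$.

Thus $\mathsf c\le\int_{\rm large}\ell(q)B(z,\omega)\,d\omega+C\delta\langle z\rangle^\kappa$ for accurate pairs.

Large collisions of velocities in the ball have $s>\rho^{-2}$. On them, convexity gives $\ell(q)\le w\ell(f_\delta)+1-w$. Since $wR^p\le R^\pi$ and $\ell(f_\delta)\le\ell(f)$, the bounds (4.2) and (5.1) yield
$$\int_{\rm large}\ell(q)\,dR^p\le\int\ell(f)\,dR^\pi+C\delta^{-2}\rho^{\kappa-2}.$$
Collecting Steps 3 and 4,
$$\limsup_{\delta\to0}\limsup_N\frac1NH(\hat P|P)\le H_0+\int\ell(f)\,dR^\pi. \tag{6.6}$$

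*Step 5. Conclusion.* Fix a clock time $t$, and let $\hat t$ be the corresponding real time in the tracking phases. We have $\hat E(\hat t-t)\le C\rho^{-7}$. By (6.5), Step 1 and Proposition 4.2(a), $\mathsf d(\pi^N_{\hat t},\pi_t)$ tends to zero in $\hat P$-probability as $N\to\infty$ and then $\delta\to0$.

By (2.7), (6.3) and (6.6), the oscillation of $\pi^N$ over time intervals of length $h$ is small in $\hat P$-probability as $h\to0$, uniformly for small $\delta$. Using a finite grid of clock times, we deduce that $\sup_{t\le T}\mathsf d(\pi_t^N,\pi_t)$ tends to zero in the same sense. So
$$\lim_{\delta\to0}\liminf_N\hat P(\pi^N\in\mathcal O)=1.$$
The proposition follows from (6.3) and (6.6). ■

## 7. The large deviation principle

**Theorem 7.1.** *Let $d\ge2$ and $T>0$, and let $B$ satisfy (1.1). Consider any sequence of Kac systems with initial law (C) or (M). Then $\pi^N$ satisfies the large deviation principle in $\mathcal D$, with speed $N$ and good rate function*
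$$I(\pi)=H(\pi_0|m)+\alpha\big[e(\pi)-\mathcal E(\pi_0)\big]+J(\pi).$$
*This formula applies when $\pi\in\mathcal D_0$ and, in case (M), $\pi$ has zero momentum and $\overline{\mathcal E}(\pi)\le e_0$. For all other paths, $I(\pi)=+\infty$.*

*Proof.* By Lemma 2.2, only the lower bound remains. Once it is proved, $I$ equals the local rate at every path, so it is lower semicontinuous, and it is good by exponential tightness [DeZ, Lemma 1.2.18].

*Case (C).* First let $(\pi,f,e)$ be as in Section 4. Put
$$\zeta=p_0-\sigma_0,\qquad \hat m=\sigma_0+\zeta*\Gamma_1.$$
The mass of $\zeta$ is $O(\rho^{-2})$, and its energy tends to $e-\mathcal E(\pi_0)$. Under $\hat P_0$, let the $X_i(0)$ be independent with law $\hat m$. They can be coupled with independent $V_i$ of law $p_0$ so that $\hat E_0|X_i(0)-V_i|^2\le C\rho^{-2}$.

We estimate $H(\hat m|m)$ by convexity, normalizing the two components of $\hat m$. The contribution of the first tends to $H(\pi_0|m)$. The second has a normalized density bounded by $1$, so its contribution is at most $-\int\log m\,d(\zeta*\Gamma_1)$. For each $\alpha'>\alpha$, we have $-\log m\le\alpha'|v|^2+C_{\alpha'}$. Therefore
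$$\limsup_{\delta\to0}H(\hat m|m)\le H(\pi_0|m)+\alpha[e-\mathcal E(\pi_0)]. \tag{7.1}$$
Proposition 6.1 now gives, for open $\mathcal O\ni\pi$,
$$\liminf_N\frac1N\log P(\pi^N\in\mathcal O)\ge-H(\pi_0|m)-\alpha[e-\mathcal E(\pi_0)]-\int\ell(f)\,dR^\pi. \tag{7.2}$$
We may let $e$ decrease to $\overline{\mathcal E}(\pi)$.

Now let $\pi$ be any path with $I(\pi)<\infty$. The paths $\pi^\varepsilon$ converge uniformly to $\pi$, and
$$\overline{\mathcal E}(\pi^\varepsilon)-\mathcal E(\pi_0^\varepsilon)=\overline{\mathcal E}(\pi)-\mathcal E(\pi_0).$$
Convolution does not increase $\int\pi_0\log\pi_0$, and $\log m$ is continuous with quadratic growth. Hence $\limsup_{\varepsilon\to0}H(\pi_0^\varepsilon|m)\le H(\pi_0|m)$. Applying (7.2) to $\pi^\varepsilon$ and using Proposition 3.2(a), we obtain the lower bound $-I(\pi)$.

*Case (M).* Let $I(\pi)<\infty$. For $0<c<1$, let $\pi^{(c)}_t$ be the image of $\pi_{c^\gamma t}$ under $v\mapsto cv$. Rescaling the control in (2.4) gives $J(\pi^{(c)})\le J(\pi)$. As $c\to1$, the paths converge to $\pi$ and the initial terms of $I$ converge. So we may assume that $\overline{\mathcal E}(\pi)<e_0$. For small $\varepsilon$ we can then take $e=e_0$ in Section 4, and it suffices to prove (7.2) with this value.

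Write $X(0)$ as the centred and rescaled version of a sample $Y$ of law $m^{\otimes N}$. The empirical mean and variance of $Y$ are independent of $X(0)$, so they can be taken from the extra randomness. Let $\hat P_0$ give $Y$ the law $\hat m^{\otimes N}$, and couple $V$ with $Y$ as above.

The measure $\hat m$ is centred and has energy $e_0+O(\rho^{-2})$. The law of large numbers gives $\limsup_N\hat E_0\|X(0)-Y\|^2\le C\rho^{-2}$. Proposition 6.1 and (7.1) then yield (7.2), and we conclude as in case (C). ■

*Remark.* The theorem does not cover soft potentials, the range $\gamma+\nu\ge2$, or deterministic initial data. The condition $\kappa<2$ has a simple meaning in the proof. A unit of energy stored at speed $\rho$ acts on the slow particles as a noise of intensity $\rho^{\kappa-2}$, as in (4.2), and this noise must vanish.

**A direct consequence.** A path in $\mathcal D_0$ is a weak solution of the Boltzmann equation exactly when $J(\pi)=0$. Under (C), every such solution which starts from $m$ therefore has rate exactly $\alpha[\overline{\mathcal E}(\pi)-\mathcal E(m)]$.

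The theorem also gives an entropy balance for controlled paths, with no assumption of regularity or of energy conservation. Write $\mathcal H(\mu)=\int\mu\log\mu$, with the value $+\infty$ if $\mu$ has no density, and put $\check\pi_t=\pi_{T-t}$.

**Corollary 7.2.** *Under (1.1), every $\pi\in\mathcal D_0$ satisfies, in $]-\infty,+\infty]$,*
$$\mathcal H(\pi_0)+J(\pi)=\mathcal H(\pi_T)+J(\check\pi).$$

*Proof.* Take case (C) with a centred Maxwellian $m$. The systems with kernel $1_{s>\delta}B$ are reversible, and so are their limit points as $\delta\to0$, which are Kac systems. By uniqueness of the rate function, $I(\pi)=I(\check\pi)$. Up to an additive constant, $I(\pi)=\mathcal H(\pi_0)+\alpha\overline{\mathcal E}(\pi)+J(\pi)$, and $\overline{\mathcal E}(\check\pi)=\overline{\mathcal E}(\pi)$. ■
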